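\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=0.8in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\begin{center}
{\bf\large The Power of Moments and an Exact Tail Test for the Transience of Random Walks}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let $S_n$ be a random walk on the line with step $X$. Shepp showed in 1964 that the walk can be recurrent however heavy the tail of $X$ is. We determine exactly when the size of the steps does force transience. Let $R_j$ be the sum of the numbers $4^{-m}\EE X^2I\{|X|\le 2^m\}$, $m\ge0$, after the $j$ largest have been deleted. Then every walk whose steps have the size of $X$, up to constant factors, is transient if and only if
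\[
\sum_{j=0}^\infty\frac1{2^jR_j}<\infty.
\]
In particular, if $\PP(|X|>x)\ge x^{-\alpha}$ for some $\alpha<1$ and all large $x$, then one finite moment of any positive order implies transience, and we find the optimal logarithmic moment. The proof rests on a new multiscale inequality for concentration functions, which is sharp up to absolute constants. We also obtain the optimal decay exponent of the concentration function and, for symmetric steps, the optimal rate of escape, in terms of the two logarithmic tail indices of $X$. An application to estimating the power of moments from a single sum is given.
\end{abstract}

\section{Motivation}

Let $X,X_1,X_2,\dots$ be independent and identically distributed (i.i.d.) real random variables. Write $S_n=X_1+\dots+X_n$, $G(x)=\PP(|X|>x)$ and $\log x=\ln(e\vee x)$. Chang, Li, Qi and Rosalsky (2017) studied the parameters
\[
\theta=\sup\{r\ge0:\ \EE|X|^r<\infty\}\quad\mbox{and}\quad
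\rho=\sup\Big\{r\ge0:\ \liminf_{x\to\infty}x^rG(x)=0\Big\},
\]
and called $\theta$ the {\it power of moments}. These are the lower and upper limits of $-\ln G(x)/\ln x$. With no assumption on $X$, they proved that almost surely (a.s.)
\begin{equation}\label{max}
\limsup_{n\to\infty}\frac{\log\max_{k\le n}|X_k|}{\log n}=\frac1\theta
\quad\mbox{and}\quad
\liminf_{n\to\infty}\frac{\log\max_{k\le n}|X_k|}{\log n}=\frac1\rho .
\end{equation}

Their interest in $\theta$ came from what it says about the sums $S_n$. For $0<\theta<1$, the first half of \eqref{max} passes easily to $|S_n|$. The second half does not, because large steps can cancel. This leads to the following question: What does the size of the steps tell us about how small $|S_n|$ can be? Above all, when does it force the walk to be {\it transient}, i.e., $|S_n|\to\infty$ a.s.? A walk that is not transient is called {\it recurrent}.

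Chung and Fuchs (1951) characterized transience through the characteristic function. Shepp (1962) gave a condition on the tail which implies recurrence for symmetric walks, and which is also necessary for unimodal ones. He then showed that recurrent walks can have arbitrarily heavy tails (Shepp (1964); see also Grey (1989)). Thus even $\rho=0$ does not imply transience. The usual sufficient conditions require regular variation, unimodality, or pointwise lower bounds on the density or mass function; see Sandri\'c (2013) and B\"aumler (2023). Concentration functions present the same difficulty. Deshouillers, Freiman and Yudin (1999) bounded them through a lower bound on the tail, for tails lighter than the Cauchy tail, and Deshouillers and Sutanto (2005) showed that such bounds break down for heavier tails.

In this paper we give a necessary and sufficient condition for the size of the steps to force transience. It shows in particular that
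\[
0<\theta\le\rho<1\quad\mbox{implies}\quad |S_n|\to\infty\ \mbox{ a.s.}
\]
So a recurrent walk with $\rho<1$ must have power of moments zero. We proceed in four steps.

{\bf Step 1}.~~In Theorem 2.1 we bound the concentration function of a sum of independent random variables by a product with one factor for each dyadic scale. Summands carried by powers of two attain the bound.

{\bf Step 2}.~~From this we derive the exact test in Theorem 2.2, and the optimal moment condition in Theorem 2.3.

{\bf Step 3}.~~In Theorems 2.4 and 2.5 we find the best exponents, in terms of $\theta$ and $\rho$, for the concentration function and for the rate of escape. The latter is the counterpart for sums of the second half of \eqref{max}.

{\bf Step 4}.~~In Theorem 4.1 we determine when $\log n/\log|S_n|$ is a consistent estimator of $\theta\in(0,1)$.

The results are stated in Section 2 and proved in Section 3. Section 4 contains Step 4 and two examples. Our Fourier approach starts from Esseen (1968), and the idea of adding level sets of a characteristic function, used for Theorem 2.5, goes back to Hal\'asz (1977). Anti-concentration bounds at separated scales have been multiplied before, for instance by Bhattacharya, Crane and Johnston (2025, Lemma 21), at the cost of a constant factor at each scale. Theorem 2.1 uses all scales and avoids this cost.

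\section{Statement of the main results}

For a random variable $Y$, let $Q(Y;r)=\sup_z\PP(|Y-z|\le r)$.

\begin{theorem}
There are absolute constants $c,C>0$ with the following property. Let $Y_1,\dots,Y_n$ be independent symmetric random variables with sum $S$, let $r>0$, and put $\kappa(x)=x^{-2}\sum_i\EE Y_i^2I\{|Y_i|\le x\}$. Then
\begin{equation}\label{up}
Q(S;r)\le C\prod_{m=0}^\infty\frac{1+e^{-c\kappa(2^mr)}}2 .
\end{equation}
Without symmetry, \eqref{up} holds with $\kappa$ computed from the $Y_i-Y_i'$, where $Y_i'$ is an independent copy of $Y_i$. Conversely, if the $Y_i$ are symmetric, take values in $\{0\}\cup\{\pm2^kr:k\in\mathbb Z\}$, and satisfy $\PP(Y_i=0)\ge3/4$, then
\begin{equation}\label{low}
\PP(|S|\le r)\ge c\prod_{m=0}^\infty\frac{1+e^{-C\kappa(2^mr)}}2 .
\end{equation}
\end{theorem}

From now on $\PP(X\ne0)>0$. Write
\[
V(x)=\EE X^2I\{|X|\le x\},\qquad K(x)=V(x)/x^2,\qquad K_m=K(2^m),\quad m\ge0.
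\]
Then $\sum_mK_m\le4/3$. Define
\[
R_j=\min\Big\{\sum_{m\notin J}K_m:\ J\subset\{0,1,2,\dots\},\ |J|=j\Big\},\quad j\ge0.
\]
We say that $Y$ {\it has the size of} $X$ if the two can be coupled so that $|X|/L\le|Y|\le L|X|$ for some constant $L$. Nothing is assumed about signs. Let $X^\sharp$ be obtained by rounding $|X|$ up to an integer power of two, leaving $0$ fixed, and attaching an independent fair sign. Our principal result is the following.

\begin{theorem}
The following three statements are equivalent:
\begin{gather}
\sum_{j=0}^\infty\frac1{2^jR_j}<\infty,\label{test}\\
\mbox{every random walk whose step has the size of $X$ is transient,}\label{all}\\
\mbox{the random walk with step $X^\sharp$ is transient.}\label{sharp}
\end{gather}
If they fail, then for every $\delta>0$ there is a recurrent walk with a symmetric step $Y$ such that $|X|\le|Y|\le(1+\delta)|X|$.
\end{theorem}

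\begin{remark}
The sum $\sum_{m\ge j}K_m$ is comparable to $K(2^j)+G(2^j)$. So the theorem of Shepp (1962) says that a symmetric walk is recurrent if
\begin{equation}\label{shepp}
\sum_{j=0}^\infty\Big(2^j\sum_{m\ge j}K_m\Big)^{-1}=\infty .
\end{equation}
Shepp's series deletes the first $j$ terms of $(K_m)$, and ours deletes the largest $j$ terms.
\end{remark}

\begin{theorem}
{\bf (i)} If $X$ is unbounded and $\sum_{m\ge m_0}\big(V(2^m)G(2^m)\big)^{-1/2}<\infty$ for some $m_0$, then $S_n$ is transient.

{\bf (ii)} Let $0<\alpha<1$ and $\beta>0$. The conditions
\begin{equation}\label{mom}
\liminf_{x\to\infty}x^\alpha G(x)>0\quad\mbox{and}\quad\EE(\log|X|)^\beta<\infty
\end{equation}
imply transience if and only if $\beta>\alpha/(1-\alpha)$ or $\beta=\alpha/(1-\alpha)\le1$.

{\bf (iii)} In particular, $S_n$ is transient whenever $0<\theta\le\rho<1$.
\end{theorem}

We next make (iii) quantitative. For $0<\theta\le\rho<1$ put
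\[
a=\frac1\theta,\quad b=\frac1\rho,\quad a_0=a-\frac12,\quad b_0=b-\frac12,\quad v=\frac{b_0}{a_0},\quad w=\frac{b-1}{a-1}\,v,
\]
\[
\gamma=\min_{k\ge0}\gamma_k,\qquad\mbox{where}\quad \gamma_k=\frac12+b_0v^k+\frac12\sum_{i=1}^k(1-v^i).
\]
The minimum is attained at some $k\ge1$, since $\gamma_1\le\gamma_0$ and $(\gamma_k)$ is either constant or tends to infinity. As $\gamma_k\ge1+(b-1)v^k$, we have $1<\gamma\le b$.

\begin{theorem}
If $0<\theta\le\rho<1$, then
\[
\liminf_{n\to\infty}\frac{-\ln Q(S_n;1)}{\ln n}\ge\gamma .
\]
For each such pair $(\theta,\rho)$, equality holds for some symmetric integer-valued $X$.
\end{theorem}

By the Hewitt--Savage law, $\lambda=\liminf_{n\to\infty}\log|S_n|/\log n$ is a.s. constant.

\begin{theorem}
Let $0<\theta\le\rho<1$.

{\bf (i)} We always have $\lambda\ge(\gamma-1)/(1-\theta)>0$.

{\bf (ii)} If $X$ is symmetric, then
\[
\lambda\ge\lambda_*:=\min\Big\{aw,\ \frac12+b_0w\Big\}.
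\]

{\bf (iii)} For each such pair $(\theta,\rho)$, there is a symmetric integer-valued $X$ with $\lambda=\lambda_*$.
\end{theorem}

\begin{remark}
For $\theta=1/4$ and $\rho=1/2$, the lower exponent of the maxima in \eqref{max} is $2$, whereas $\lambda_*=4/7$. If $\gamma=\gamma_1$, then the bound in (i) equals $aw$, so $\lambda_*$ is the least value of $\lambda$ among all walks, symmetric or not. This is the case whenever $\rho\ge2/3$, because
\[
\gamma_{k+1}-\gamma_k=(1-v)\Big(\frac{1+v+\dots+v^k}2-b_0v^k\Big).
\]
We do not know whether symmetry can be dropped from (ii) for all pairs $(\theta,\rho)$.
\end{remark}

\section{Proofs of the main results}

The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute up to the end of the proof of Theorem 2.1, and afterwards may depend on the law of $X$. We write $|\cdot|$ for the cardinality of a set of integers and for the Lebesgue measure of a set of reals. Let
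\[
\Delta(t)=(1-|t|)_+\quad\mbox{and}\quad h(y)=(\sin y/y)^2,\quad\mbox{so that}\quad\int\Delta(t)e^{itz}dt=h(z/2).
\]
If $Y$ has characteristic function $\phi$, then
\begin{equation}\label{ess}
Q(Y;r)\le Cr\int_{-1/r}^{1/r}|\phi(t)|\,dt,\qquad\mbox{and}\qquad
\PP(|Y|\le r)\ge cr\int_{-1/r}^{1/r}\phi(t)\,dt\ \mbox{ if }\phi\ge0 .
\end{equation}
The first inequality is due to Esseen (1968). The second follows from $\EE\Delta(Y/r)=\frac r{2\pi}\int h(rt/2)\phi(t)dt$. Also $Q(Y;sr)\le\lceil s\rceil Q(Y;r)$ for $s>0$.

For a finite measure $\nu$ on $(0,\infty)$, put
\[
\psi_\nu(t)=\int(1-\cos ty)\,\nu(dy)\quad\mbox{and}\quad K_\nu(x)=x^{-2}\int_{(0,x]}y^2\,\nu(dy).
\]
The following lemma is the key to all our results.

\begin{lemma}
For every finite measure $\nu$ on $(0,\infty)$,
\[
\int_{-1}^1e^{-\psi_\nu(t)}dt\le4\prod_{m=0}^\infty\frac{1+e^{-cK_\nu(2^m)}}2 .
\]
\end{lemma}

{\it Proof}~~Let $I(T)=\int\Delta(t/T)e^{-\psi_\nu(t)}dt$ and $D(T)=\int_{-T}^Te^{-\psi_\nu(t)}dt$. Then $I(T)\le T$ and $I(T)\le D(T)\le2I(2T)$. We claim that there are absolute constants $c_1>0$ and $A\ge1$ such that, with $\kappa=K_\nu(1/T)$,
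\begin{gather}
I(2T)\le\big(2-c_1(\kappa\wedge1)\big)I(T),\label{small}\\
D(2T)\le(1+e^{-\kappa/4})D(T)\quad\mbox{and}\quad D(2T)\le\tfrac32I(T)\qquad\mbox{if }\kappa\ge A.\label{large}
\end{gather}
By scaling it suffices to prove these for $T=1$.

{\bf Proof of \eqref{small}.} Let $2Y$ be the symmetric compound Poisson variable with characteristic function $e^{-\psi_\nu}$. Since $h(2y)=h(y)\cos^2y$,
\[
I(1)=\EE h(Y)\quad\mbox{and}\quad I(2)=2\EE h(2Y)=2I(1)-2\EE\big(h(Y)\sin^2Y\big).
\]
The jumps of $Y$ of size at most $1/2$ have total variance $\kappa/4$. By thinning them, write $Y$ as the sum of two independent variables, one of which is a symmetric compound Poisson variable $\zeta$ with jumps of size at most $1/2$ and variance $\sigma^2=(\kappa\wedge1)/12$. It is enough to show that
\begin{equation}\label{point}
\EE\big(h(z+\zeta)\sin^2(z+\zeta)\big)\ge c\sigma^2\,\EE h(z+\zeta)\quad\mbox{for every real }z.
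\end{equation}
Let $B=\{|\zeta|\le1\}$. We have $\EE\zeta^4\le\sigma^2/4+3\sigma^4\le\sigma^2/2$. Hence $\EE(\zeta^2;B)\ge\sigma^2/2$, and also $\PP(B)\ge11/12$. Put $s=\sin^2z+\sigma^2$. By symmetry,
\[
\EE\big(\sin^2(z+\zeta);B\big)=\sin^2z\ \EE(\cos^2\zeta;B)+\cos^2z\ \EE(\sin^2\zeta;B)\ge cs,
\]
and in the same way $\EE\sin^2(z+\zeta)\le s$. If $|z|\le1$, then $h(z+\zeta)\ge h(2)>0$ on $B$, and \eqref{point} follows because $h\le1$. If $|z|>1$, then $|z+\zeta|\le2|z|$ on $B$. The left side of \eqref{point} is then at least
\[
(2z)^{-2}\,\EE\big(\sin^4(z+\zeta);B\big)\ge cs^2/z^2\ge c\sigma^2s/z^2,
\]
while $\EE h(z+\zeta)\le4s/z^2+\PP(|\zeta|>|z|/2)\le8s/z^2$. This proves \eqref{point}.

{\bf Proof of \eqref{large}.} Write $\psi_\nu=\psi_1+\psi_2$, where $\psi_1$ comes from the restriction of $\nu$ to $(0,1]$. Then $\kappa t^2/3\le\psi_1(t)\le\kappa t^2/2$ for $|t|\le2$. Let $\delta=\kappa^{-1/2}\le1$. The function $e^{-\psi_2}$ is a positive characteristic function and $\Delta$ has a nonnegative Fourier transform. Therefore, for every $x$,
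\[
\int_{x-\delta/2}^{x+\delta/2}e^{-\psi_2}dt\le2\int\Delta\Big(\frac{t-x}\delta\Big)e^{-\psi_2}dt\le2\int\Delta\Big(\frac t\delta\Big)e^{-\psi_2}dt\le2e^{1/2}I(1).
\]
So the integral of $e^{-\psi_\nu}$ over $\{i\delta\le|t|\le(i+1)\delta,\ |t|\le2\}$ is at most $8e^{-i^2/3}I(1)$. Using $1-\Delta(t)\le|t|$, we obtain
\[
D(2)-D(1)\le8I(1)\sum_{i\ge\lfloor\sqrt\kappa\rfloor}e^{-i^2/3}
\quad\mbox{and}\quad
D(2)-I(1)\le8\delta I(1)\sum_{i\ge0}(i+1)e^{-i^2/3}.
\]
This gives \eqref{large} when $A$ is large.

{\bf Iteration.} For $m\ge-1$ let $\kappa_m=K_\nu(2^m)$. Put $W_m=D(2^{-m})$ if $\kappa_m\ge4A$, and $W_m=I(2^{-m})$ otherwise. With $c=(c_1\wedge\frac12)/(4A)$, we claim that
\[
W_{m-1}\le(1+e^{-c\kappa_m})W_m,\quad m\ge0.
\]
If $\kappa_m\ge4A$, this follows from the first part of \eqref{large}. If $\kappa_m$ and $\kappa_{m-1}$ are both less than $4A$, it follows from \eqref{small} and $1+e^{-x}\ge2-x$. If $\kappa_m<4A\le\kappa_{m-1}$, then $\kappa_m\ge\kappa_{m-1}/4\ge A$ and $1+e^{-c\kappa_m}\ge3/2$, so the second part of \eqref{large} applies. Finally $\kappa_m\to0$, so $W_M\le2^{-M}$ for large $M$. Hence
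\[
D(1)\le2W_{-1}\le2^{1-M}\prod_{m=0}^M(1+e^{-c\kappa_m}),
\]
and we let $M\to\infty$. ~$\Box$

\begin{lemma}
Let $\nu$ be carried by $\{2^k:k\in\mathbb Z\}$, and let $u=\sum_{m\ge0}\xi_m2^{-m}$ with $\xi_m\in\{0,1\}$. Then $\psi_\nu(2\pi u)\le60\sum_{m\ge0}\xi_mK_\nu(2^m)$.
\end{lemma}

{\it Proof}~~Modulo one, $2^ku$ equals $\sum_{m>k}\xi_m2^{k-m}$, where $m$ is restricted to be nonnegative. The square of this sum is at most $3\sum_{m>k}\xi_m4^{k-m}$, because $\sum_{l>m}\xi_l2^{-l}\le2^{-m}$. So $1-\cos(2\pi2^ku)\le6\pi^2\sum_{m>k}\xi_m4^{k-m}$. Multiply by $\nu\{2^k\}$ and sum over $k$. ~$\Box$

\vskip 0.3cm

Below, the $\xi_m$ are i.i.d. and uniform on $\{0,1\}$, so that $2\pi u$ is uniform on $[0,4\pi]$.

\vskip 0.3cm

{\it Proof of Theorem 2.1}~~We may take $r=1$. Let $\phi_i$ be the characteristic function of $Y_i$, and let $\nu$ be the sum of the laws of the $|Y_i|$ on $(0,\infty)$, so that $K_\nu=\kappa$. In the symmetric case
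\[
|\phi_i(t)|\le\EE|\cos tY_i|\le1-\tfrac14\EE(1-\cos2tY_i).
\]
Hence $Q(S;1)\le Q(S;2)\le C\int_{-1}^1e^{-\psi_\nu/4}dt$ by \eqref{ess}, and Lemma 3.1 gives \eqref{up}. In general, use $|\phi_i|\le\exp(-(1-|\phi_i|^2)/2)$ and $1-|\phi_i(t)|^2=\EE(1-\cos t(Y_i-Y_i'))$ instead.

Under the hypotheses of \eqref{low} we have $\phi_i\ge1/2$, so $\phi_i\ge e^{-2(1-\phi_i)}$. By \eqref{ess} and Lemma 3.2,
\[
\PP(|S|\le1)\ge c\int_0^{4\pi}e^{-2\psi_\nu}dt\ge c\,\EE\exp\Big(-120\sum_m\xi_m\kappa(2^m)\Big),
\]
which is \eqref{low}. ~$\Box$

\vskip 0.3cm

From now on $\phi$ is the characteristic function of $X$ and $\psi(t)=\EE(1-\cos tX)$. By Chung and Fuchs (1951), for any fixed $T>0$ the walk is transient if and only if $\sup_{0<s<1}\int_{-T}^T{\rm Re}\,(1-s\phi)^{-1}dt<\infty$. Now ${\rm Re}\,(1-s\phi)^{-1}\le(1-s+s\psi)^{-1}$, with equality for symmetric $X$. So the condition $\int_0^Tdt/\psi<\infty$ is sufficient for transience, and it is also necessary when $X$ is symmetric.

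\vskip 0.3cm

{\it Proof of Theorem 2.2}~~Let $\Xi=\sum_m\xi_mK_m$. We first show that
\begin{equation}\label{xi}
\frac12\sum_j\frac1{2^jR_j}\le\EE\frac1\Xi\le4\sum_j\frac1{2^jR_j}.
\end{equation}
List the positive $K_m$ as $K_0^*\ge K_1^*\ge\cdots$. Then $R_j=\sum_{i\ge j}K_i^*$, and $\Xi$ has the law of $\sum_i\xi_iK_i^*$. With probability $2^{-j-1}$ the first $i$ with $\xi_i=1$ is $j$, and then this sum is $\Xi_j=K_j^*+\sum_{i>j}\xi_iK_i^*\le R_j$. This gives the lower bound. Since $(1+e^{-x})/2\le e^{-x/4}$ on $[0,1]$, we have $\EE e^{-s\Xi_j}\le e^{-sR_j/4}$ for $s\le1/K_j^*$. For larger $s$, the bound $\Xi_j\ge K_j^*$ then gives $\EE e^{-s\Xi_j}\le e^{1-sK_j^*}e^{-R_j/(4K_j^*)}$. Integrating over $s>0$ yields $\EE(1/\Xi_j)\le8/R_j$, and \eqref{xi} follows.

Assume \eqref{test}. If $Y$ has the size of $X$ with $L=2^l$, then $K_{m+l}(Y)\ge L^{-4}K_m(X)$, so $R_j(Y)\ge L^{-4}R_j(X)$. Thus $Y$ also satisfies \eqref{test}, and it suffices to treat $X$. By Lemma 3.1 and \eqref{xi},
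\[
\int_{-1}^1\frac{dt}{\psi(t)}=\int_0^\infty\!\!\int_{-1}^1e^{-s\psi(t)}dt\,ds\le4\int_0^\infty\EE e^{-cs\Xi}ds=\frac4c\,\EE\frac1\Xi<\infty .
\]
This proves \eqref{all}, which contains \eqref{sharp}.

Now suppose that \eqref{test} fails, and let $\psi^\sharp$ correspond to $X^\sharp$. Since $K_m(X^\sharp)\le4K_m$, Lemma 3.2 and \eqref{xi} give $\int_0^{4\pi}dt/\psi^\sharp\ge c\,\EE(1/\Xi)=\infty$. So \eqref{sharp} fails. For the last assertion, choose $l\ge1$ with $2^{1-l}\le\delta$. On the event $\{2^{k-1}<|X|\le2^k\}$, round $|X|$ up to a multiple $i2^{k-l}$, where $i\le2^l$. Attach a fair sign and call the result $Y$. As $1-\cos ix\le i^2(1-\cos x)$, we have $\EE(1-\cos tY)\le4^l\psi^\sharp(2^{-l}t)$. So the walk with step $Y$ is recurrent. ~$\Box$

\vskip 0.3cm

All our extremal examples have the following form. Let $0<\alpha<1$, and let $\mu$ be a nondecreasing map of the nonnegative integers into themselves with $\mu(m)\ge m$. The symmetric variable $X[\alpha,\mu]$ is $0$ with probability $3/4$. With probability $c_\alpha2^{-\alpha m}$, $m\ge0$, it has {\it type} $m$, and then its absolute value is $2^{\mu(m)}$. Its tail is at least $cx^{-\alpha}$ for $x\ge1$. We shall use three immediate facts about the contribution of a group of types to the numbers $K_m$.
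\begin{itemize}
\item If its steps have size at least $2^s$, it contributes nothing to $K_m$ for $m<s$.
\item If its second moment is $\sigma^2$, it contributes at most $\frac43\sigma^24^{-t}$ to $\sum_{m\ge t}K_m$.
\item If its probability is $p$, it contributes at most $\frac43p$ to $\sum_mK_m$.
\end{itemize}

{\it Proof of Theorem 2.3}~~{\bf (i)} After dividing $X$ by a power of two, we may take $m_0=0$. Let $J$ attain the minimum that defines $R_j$, and let $m\le j$ be the least nonnegative integer outside $J$. Then $R_j\ge K_m$, and $J$ has $j-m$ elements above $m$. So for each $k>m$ there is an $i\notin J$ with $k\le i\le k+j-m$. The event $\{2^{k-1}<|X|\le2^k\}$ contributes at least $4^{m-j-1}$ times its probability to $K_i$. Summing over $k$ gives $R_j\ge4^{m-j-1}G(2^m)$. Therefore
\[
\sum_j\frac1{2^jR_j}\le\sum_m\sum_j\min\Big\{\frac{2^{-j}}{K_m},\ \frac{2^{j+2-2m}}{G(2^m)}\Big\}\le C\sum_m\big(V(2^m)G(2^m)\big)^{-1/2},
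\]
and Theorem 2.2 applies.

{\bf (ii) Sufficiency.} We have $G(y)\ge c_0y^{-\alpha}$ for $y\ge1$. For large $x$, the number $y=(c_0/(2G(x)))^{1/\alpha}$ satisfies $G(y)\ge2G(x)$. Hence
\[
V(x)\ge y^2\big(G(y)-G(x)\big)\ge cG(x)^{1-2/\alpha}.
\]
By (i), it suffices to show that $\sum_mG(2^m)^q<\infty$, where $q=(1-\alpha)/\alpha$. The moment condition gives $G(2^m)\le Cm^{-\beta}$ and $\sum_mm^{\beta-1}G(2^m)<\infty$. The first bound settles the case $\beta q>1$. If $\beta q=1$ and $\beta\le1$, then $q\ge1$ and $G(2^m)^q\le Cm^{\beta-1}G(2^m)$, which is summable.

{\bf Necessity.} Let $l_i=\lceil2^{(1-\alpha)k_i}/i\rceil$, where the integers $k_i$ increase so fast that $l_i\ge2k_i$ and $k_{i+1}\ge2l_i$. Take $X=X[\alpha,\mu]$ with $\mu(m)=l_i$ for $k_i\le m\le l_i$, and $\mu(m)=m$ otherwise. Then
\[
\EE(\log|X|)^\beta\le C+C\sum_ii^{-\beta}2^{((1-\alpha)\beta-\alpha)k_i}.
\]
So \eqref{mom} holds if $\beta<\alpha/(1-\alpha)$ or $\beta=\alpha/(1-\alpha)>1$.

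Write $k=k_i$ and $l=l_i$. For an integer $1\le d\le\alpha(l-k)/2$, let $J$ consist of the $j=k+2d$ integers in $[0,k+d)\cup[l,l+d)$. The types below $k$ have second moment $O(2^{(2-\alpha)k})$. Those from $k$ to $l$ have size $2^l$ and second moment $O(2^{-\alpha k}4^l)$. The remaining types have probability $O(2^{-\alpha l})$. Hence $R_j\le C2^{-\alpha k-2d}$, so that $1/(2^jR_j)\ge c2^{-(1-\alpha)k}$. For large $i$, the terms of \eqref{test} with $k_i<j\le l_i$ thus add up to at least $c/i$, and the series diverges. Since $X$ has the law of $X^\sharp$, the walk is recurrent.

{\bf (iii)} Apply (ii) with $\rho<\alpha<1$ and $\beta$ large. ~$\Box$

\vskip 0.3cm

In the rest of this section $0<\theta\le\rho<1$. The next lemma locates scales at which $K$ must be large.

\begin{lemma}
Every sequence of integers $N\to\infty$ has a subsequence with the following property. There is a nondecreasing function $f$ on $(0,1)$ with $bu\le f(u)\le au$ such that, if
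\[
\Lambda_u=\Big(f(u),\ f(u)+\frac{1-u}2\Big)\quad\mbox{and}\quad\Lambda=\bigcup_{0<u<1}\Lambda_u,
\]
then for each compact subset of $\Lambda$ there is an $\eta>0$ with $NK(N^z)\ge N^\eta$ for all $z$ in that subset and all large $N$. Moreover $\Lambda\subset(0,a)$ and $|\Lambda|\ge\gamma$.
\end{lemma}

{\it Proof}~~Let $x(p)=\inf\{x:G(x)\le p\}$. Then $p^{-b+o(1)}\le x(p)\le p^{-a+o(1)}$ as $p\to0$. By Helly's theorem, along a subsequence $\ln x(N^{-u})/\ln N$ converges for all $u\in(0,1)$ to a nondecreasing function $f_0(u)\in[bu,au]$. Put $f(u)=f_0(u+)$.

Let $[z,z']\subset\Lambda_u$. Choose $u<u'<u''$ with $f_0(u'')<z$ and $z'<f(u)+(1-u')/2$. For large $N$,
\[
V(N^z)\ge x(N^{-u'})^2\,(N^{-u'}-N^{-u''})\ge N^{2f(u)-u'+o(1)}.
\]
So $NK\ge N^{1+2f(u)-u'-2z'+o(1)}$ on $[N^z,N^{z'}]$, and the exponent is positive. Finitely many such intervals cover any compact subset of $\Lambda$. Also $\Lambda\subset(0,a)$, since $au+(1-u)/2<a$.

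It remains to bound $|\Lambda|$. Note that
\begin{equation}\label{right}
\sup\Lambda_u\ge\tfrac12+b_0u .
\end{equation}
For each $\epsilon>0$, the $\Lambda_u$ with $u\le1-\epsilon$ lie in finitely many components of the bounded set $\Lambda$. As $f$ is monotone, the components can be numbered $i=0,1,\dots$ so that the $i$th is the union of the $\Lambda_u$ over an interval with endpoints $u_i\le u_{i+1}$. Here $u_0=0$, and the $u_i$ either end at $1$ or tend to $1$. The $i$th component starts at or before $au_i$, ends at or after $\frac12+b_0u_{i+1}$, and has length $\ell_i\ge(1-u_i)/2$. Hence
\begin{equation}\label{len}
\ell_i\ge\frac{1-u_i}2+a_0(vu_{i+1}-u_i)_+ .
\end{equation}
Define
\[
\Gamma(u)=\inf_{k\ge0}\Big\{\frac12+b_0v^ku+\frac12\sum_{i=1}^k(1-v^iu)\Big\},\quad0\le u\le1.
\]
This function is positive and concave, and $\Gamma(1)=\gamma$. For $0\le s\le u$ we have
\begin{equation}\label{bell}
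\Gamma(s)+\frac{1-s}2+a_0(vu-s)_+\ge\Gamma(u).
\end{equation}
Indeed, the left side is concave in $s$ on $[0,vu]$ and on $[vu,u]$, so only three values of $s$ need checking. For $s=0$, use the term $k=0$ of $\Gamma(u)$. For $s=vu$, adding $(1-vu)/2$ to the $k$th term of $\Gamma(vu)$ gives the $(k+1)$st term of $\Gamma(u)$. The case $s=u$ is trivial.

Now $\ell_0\ge\frac12+b_0u_1\ge\Gamma(u_1)$. By \eqref{len}, \eqref{bell} and induction, $\ell_0+\dots+\ell_i\ge\Gamma(u_{i+1})$. Concavity gives $\Gamma(u)\ge u\gamma$, so $|\Lambda|\ge\gamma$. ~$\Box$

\vskip 0.3cm

{\it Proof of Theorem 2.4}~~Let $X'$ be an independent copy of $X$, and choose $M$ with $\PP(|X'|\le M)>0$. Integrating the inequality
\[
1-\cos tX\le2\big(1-\cos t(X-X')\big)+2(1-\cos tX')
\]
over $\{|X'|\le M\}$ gives $\psi(t)\le C(1-|\phi(t)|^2+t^2)$. Since $X$ is nondegenerate, $1-|\phi(t)|^2\ge ct^2$ near $0$. So $|\phi|\le e^{-c\psi}$ near $0$, and \eqref{ess} and Lemma 3.1 yield
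\[
Q(S_N;1)\le C\prod_{m\ge0}\frac{1+e^{-cNK_m}}2 .
\]
Take a subsequence as in Lemma 3.3, and a finite union $\Lambda'\subset\Lambda$ of compact intervals. There are $|\Lambda'|\log_2N+O(1)$ integers $m$ with $m/\log_2N\in\Lambda'$, and their factors tend uniformly to $1/2$. Hence $Q(S_N;1)\le N^{-|\Lambda|+o(1)}\le N^{-\gamma+o(1)}$. Since every sequence has such a subsequence, the inequality is proved.

{\bf Sharpness.} Let $\Sigma\subset(0,v]$ be a finite union of points and closed intervals, with $v\in\Sigma$. Define
\[
g(u)=\max\big(\{bu\}\cup\{as:s\in\Sigma,\ s\le u\}\big),\quad0\le u\le1.
\]
Then $bu\le g(u)\le au$, and $g(1)=b$ because $av\le b$. Choose increasing integers $L_j$ with $L_j/L_{j-1}\to\infty$. Put $\mu(m)=\lceil L_jg(\rho m/L_j)\rceil$ for $bL_{j-1}<m\le bL_j$, and $\mu(m)=m$ for $m\le bL_0$. Let $X_\Sigma=X[\rho,\mu]$. The lower and upper limits of $\mu(m)/m$ are $1$ and $a/b$, so $X_\Sigma$ has the prescribed indices $\theta$ and $\rho$.

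Fix a large $L=L_j$ and let $N=2^L$. Label type $m$ by $u=\rho m/L$. Up to constant factors, a type with $L_{j-1}/L<u\le1$ has probability $N^{-u}$ and size $N^{g(u)}$. The function $2g(u)-u$ is piecewise linear with nonzero slopes, so the second moment of a range of such types is comparable to its largest term. The earlier types have second moment at most $N^{o(1)}$, and those with $u>1$ have probability $O(1/N)$. Since $(1+e^{-x})/2\ge\max\{1/2,e^{-x/2}\}$, inequality \eqref{low} shows that, for $r\ge1$ a power of two and any finite set $J$ of nonnegative integers,
\begin{equation}\label{J}
\PP(|S_n|\le r)\ge c\,2^{-|J|}\exp\Big(-Cn\sum_{m\notin J,\ 2^m\ge r}K_m\Big).
\end{equation}

Now take $\Sigma=\{v,v^2,\dots,v^k\}$, where $k\ge1$ and $\gamma_k=\gamma$. The types $u<v^k$ have second moment $O(N^{2b_0v^k})$. For $1\le i\le k$, the types $v^i\le u<v^{i-1}$ have size at least $N^{av^i}$ and second moment $O(N^{2a_0v^i})$. The remaining types have probability $O(1/N)$. Let $J$ be the set of $m$ with
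\[
\frac mL\in\Big[0,\tfrac12+b_0v^k\Big]\cup\bigcup_{i=1}^k\Big[av^i,\ \tfrac12+a_0v^i\Big].
\]
Then $|J|\le\gamma L+O(1)$ and $\sum_{m\notin J}K_m=O(1/N)$. By \eqref{J}, $Q(S_N;1)\ge cN^{-\gamma}$. ~$\Box$

\vskip 0.3cm

{\it Proof of Theorem 2.5}~~Let
\[
U(N,r)=\sum_{n=0}^N\PP(|S_n|\le r)\quad\mbox{and}\quad H(N,r)=\PP\Big(\min_{N\le n\le2N}|S_n|\le r\Big).
\]
The strong Markov property gives
\begin{equation}\label{hit}
H(N,r)U(N,r)\le\sum_{n=N}^{3N}\PP(|S_n|\le2r)\le6N\,Q(S_N;r).
\end{equation}
For $0<\theta'<\theta$ we have $\EE|S_n|^{\theta'}\le Cn$, so $\PP(|S_n|\le r)\ge1/2$ for $n\le cr^{\theta'}$. Hence
\begin{equation}\label{green}
U(N,N^z)\ge N^{\theta z-o(1)},\quad0<z\le a.
\end{equation}
By the Borel--Cantelli lemma along $N=2^j$, we have $\lambda\ge y$ as soon as
\begin{equation}\label{goal}
H(N,N^y)\le N^{-\eta}\quad\mbox{for some $\eta>0$ and all large $N$.}
\end{equation}

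{\bf (i)} Let $0<y<(\gamma-1)/(1-\theta)$; then $y<a$. By \eqref{hit}, \eqref{green} and Theorem 2.4, $H(N,N^y)\le N^{1-\theta y+y-\gamma+o(1)}$. This gives \eqref{goal}.

{\bf (ii)} Let $0<y<\lambda_*$; then $y<b$. Suppose that \eqref{goal} fails. Then $H(N,N^y)=N^{-o(1)}$ along some sequence, and we pass to a subsequence as in Lemma 3.3. Put $\epsilon_N=(\ln N)^2/N$ and
\[
\mathcal A_z=\{t:|t|\le N^{-z},\ \psi(t)\le\epsilon_N\},\qquad\mathcal B=\{t\ge0:\psi(t)\le4\epsilon_N\}.
\]
Since $\psi(t)=2\EE\sin^2(tX/2)$, the function $\sqrt\psi$ is subadditive. So the distance between any two points of $\mathcal A_z$ belongs to $\mathcal B$. By symmetry, $e^{-2\psi}\le\phi\le e^{-\psi}$ near $0$. For $y\le z\le a$, it follows from \eqref{ess} that $Q(S_N;N^z)\le CN^z|\mathcal A_z|+Ce^{-(\ln N)^2}$. Also $H(N,N^z)\ge H(N,N^y)$ and $U\ge1$. Thus \eqref{hit} yields
\begin{equation}\label{star}
U(N,N^z)\le N^{1+z+o(1)}|\mathcal A_z|,\quad y\le z\le a.
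\end{equation}

Along a further subsequence, the compact sets $\{z\in[y,a+1]:N^{-z}\in\mathcal B\}$ converge in the Hausdorff metric to a set $Z$. We have $[a,a+1]\subset Z$, because $\psi(t)=O(|t|^{\theta'})$ for every $\theta'<\theta$. Let $\mathcal O=(y,a)\setminus Z$. Since $\psi(t)\ge K(1/t)/3$ for $t>0$, Lemma 3.3 shows that
\begin{equation}\label{incl}
\Lambda\cap(y,\infty)\subset\mathcal O .
\end{equation}
By \eqref{right}, the open set $\mathcal O$ is nonempty. Let $z_1=\inf\mathcal O$. We prove three claims.

{\bf Claim 1: $|\mathcal O|\le1-\theta z_1$.} Let $[z,z']\subset\mathcal O$. For large $N$, the set $\mathcal B$ misses $[N^{-z'},N^{-z}]$. So each interval of length $N^{-z}$ meets $\mathcal A_{z_1}$ in a set of diameter at most $N^{-z'}$. Take finitely many disjoint intervals $[z,z']\subset\mathcal O$ in increasing order, and start from the cover $[-N^{-z_1},N^{-z_1}]$ of $\mathcal A_{z_1}$. At each stage, replace the current cover by intervals of length $N^{-z}$, which at most doubles its total length, and then shrink each of these to length $N^{-z'}$. This shows that $|\mathcal A_{z_1}|\le N^{-z_1-|\mathcal O|+o(1)}$. The claim follows from \eqref{green} and \eqref{star} with $z=z_1$.

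{\bf Claim 2: $\mathcal O$ has at most two components.} Suppose that $(s_i,t_i)$, $i=1,2,3$, are components, in increasing order. Fix $0<\delta<1/4$ with $4\delta<\min_i(t_i-s_i)$. Put $M=\lfloor N^\delta\rfloor$ and
\[
\tau_i=2\max\{t\in\mathcal B:t\le N^{-t_i+3\delta}\}.
\]
Since $t_i\in Z$ and $[t_i-3\delta,t_i)\subset\mathcal O$, we have $\tau_i=N^{-t_i+o(1)}$. In particular $M\tau_{i+1}=o(\tau_i)$. Let $j_1,j_2,j_3$ be integers of absolute value less than $M$, not all zero, and let $j_i$ be the first nonzero one. For large $N$,
\[
\tau_i/2<|j_1\tau_1+j_2\tau_2+j_3\tau_3|\le N^{-t_i+3\delta},
\]
so this number is not in $\mathcal B$. Hence the $M^3$ sets $\mathcal A_y+j_1\tau_1+j_2\tau_2+j_3\tau_3$, $0\le j_i<M$, are disjoint. They lie in $[-2N^{-y},2N^{-y}]$, and on them $\psi\le(13M)^2\epsilon_N$ by subadditivity. For even $n$ we have $\phi^n\ge0$. So for even $n\le1/(M^2\epsilon_N)$, \eqref{ess} gives
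\[
\PP(|S_n|\le N^y)\ge cN^yM^3|\mathcal A_y| .
\]
Summing over these $n$ gives $U(N,N^y)\ge N^{1+y+\delta-o(1)}|\mathcal A_y|$. As $|\mathcal A_y|>0$, this contradicts \eqref{star}.

{\bf Claim 3: $z_1+|\mathcal O|\ge1+(b-1)v$.} By \eqref{incl} and Claim 2, the set $(0,z_1]\cup\mathcal O$ contains $\Lambda$, and it consists of an interval $(0,t_1)$ and at most one other open interval. Let $u_*=\sup\{u:f(u)<t_1\}$. By \eqref{right}, $t_1\ge\frac12+b_0u_*$. If $u_*=1$, then $t_1\ge b$, which suffices. Otherwise the second interval contains $\Lambda_u$ for all $u>u_*$, so its length is at least $\max\{(1-u_*)/2,\ b-au_*\}$. Hence
\[
z_1+|\mathcal O|\ge\max\big\{1+(b-1)u_*,\ \ b+\tfrac12-(a-b_0)u_*\big\}.
\]
The first expression increases with $u_*$, the second decreases, and both equal $1+(b-1)v$ at $u_*=v$. This proves the claim.

Claims 1 and 3 give $z_1\ge(b-1)v/(1-\theta)=aw>y$. By \eqref{incl}, $\Lambda$ misses $(y,z_1)$. For $u<w$ we have $f(u)\le au<z_1$, so $\sup\Lambda_u\le y$. Letting $u\uparrow w$ in \eqref{right} gives $y\ge\frac12+b_0w\ge\lambda_*$, a contradiction.

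{\bf (iii)} If $\theta=\rho$, then $\lambda_*=a$, and $\lambda\le a$ by the Marcinkiewicz--Zygmund strong law. So $X[\rho,\mu]$ with $\mu(m)=m$ will do. Let $\theta<\rho$, so that $w<v^2<v<1$. Take $X=X_\Sigma$ with $\Sigma=[w,v^2]\cup\{v\}$. Let $N=2^L$ be as in the proof of Theorem 2.4, and let $r=2^{\lceil\lambda_*L\rceil}$. We shall show that
\begin{equation}\label{two}
\PP(|S_n|\le r)\ge\frac{cN^w}n\ \ \mbox{for }N^v\le n\le N,\qquad Q(S_n;r)\le\frac{CN^w}n\ \ \mbox{for }N^w\le n\le N .
\end{equation}
Write $n=N^\tau$. The definition of $w$ gives the identity
\begin{equation}\label{id}
\Big(\frac\tau2+b_0v-aw\Big)+\frac{\tau-v}2=\tau-w .
\end{equation}

For the first bound, let $J$ be the set of $m$ with
\[
\frac mL\in\Big[aw,\ \frac\tau2+b_0v\Big]\cup\Big[av,\ \frac\tau2+a_0v\Big].
\]
By \eqref{id}, $|J|\le(\tau-w)L+O(1)$. The types $w\le u<v$ have size at least $N^{aw}$ and second moment $O(N^{2b_0v})$. The types $v\le u\le1$ have size at least $N^{av}$ and second moment $O(N^{2a_0v})$. The types $u>1$ have probability $O(1/N)$. The types $u<w$ have second moment $O(N^{2b_0w})$, and every $m\notin J$ with $2^m\ge r$ satisfies $m/L\ge\tau/2+b_0w$, whichever of its two values $\lambda_*$ takes. So the sum in \eqref{J} is $O(1/n)$, and the first bound follows.

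For the second bound, recall that $a_0v^2=b_0v$. The types $w\le u\le v^2$ give
\[
K_m\ge c\min\{2^{-\theta m},\ N^{2b_0v}4^{-m}\}\quad\mbox{for }m\ge awL+C,
\]
and the first type with $u\ge v$ gives $K_m\ge cN^{2a_0v}4^{-m}$ for $m\ge avL+C$. Put $m_1=L\min\{a\tau,\tau/2+b_0v\}$ and $m_2=L(\tau/2+a_0v)$. Then
\[
nK_m\ge c2^{\theta(m_1-m)}\ \mbox{ on }[awL+C,m_1],\qquad nK_m\ge c4^{m_2-m}\ \mbox{ on }[avL+C,m_2].
\]
These ranges, which may be empty, are disjoint because $\frac12+b_0v\le av$. The product of the numbers $1+e^{-cnK_m}$ over them is bounded. By \eqref{id} and $a(\tau-w)\ge\tau-w$, they contain at least $(\tau-w)L-O(1)$ integers in all. So \eqref{up} gives the second bound.

By \eqref{two}, $U(N,2r)\le CLN^w$. Fix $0<\epsilon<1-v$. The strong Markov property and \eqref{two} give
\[
\PP\Big(\min_{N^{1-\epsilon}\le n\le N}|S_n|\le r\Big)\ge\frac1{U(N,2r)}\sum_{N^{1-\epsilon}\le n\le N}\PP(|S_n|\le r)\ge c\epsilon
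\]
for all large $L=L_j$. With positive probability, infinitely many of these events occur. Hence $\lambda\le\lambda_*/(1-\epsilon)$. Let $\epsilon\downarrow0$ and use (ii). ~$\Box$

\section{Applications of the main results}

The estimator $\hat\theta_n=\log n/\log\max_{k\le n}|X_k|$ of Chang et al. (2017) is consistent exactly when $\rho=\theta$. Suppose that only the total $S_n$ is recorded. For $0<\theta<1$, the same condition governs the corresponding estimator, whatever the signs and arithmetic of the data.

\begin{theorem}
Let $0<\theta<1$ and $\tilde\theta_n=\log n/\log|S_n|$. Then $\liminf_{n\to\infty}\tilde\theta_n=\theta$ a.s., and the following three statements are equivalent:
\[
\tilde\theta_n\to\theta\ \mbox{ a.s.},\qquad\tilde\theta_n\to\theta\ \mbox{ in probability},\qquad\rho=\theta .
\]
\end{theorem}

{\it Proof}~~The Marcinkiewicz--Zygmund strong law gives $\limsup_n\log|S_n|/\log n\le1/\theta$ a.s. The reverse inequality follows from \eqref{max}, since $\max_{k\le n}|X_k|\le2\max_{k\le n}|S_k|$. If $\rho=\theta$, then $\gamma=1/\theta$, and Theorem 2.5 (i) gives $\lambda\ge1/\theta$. So $\tilde\theta_n\to\theta$ a.s.

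Now let $\theta<\rho'<\rho$. There are arbitrarily large $x$ with $G(x)\le x^{-\rho'}$. For such $x$ let $n=\lfloor x^{\rho'}/2\rfloor$, so that $\max_{k\le n}|X_k|\le x$ with probability at least $1/2$. For $0<\theta'<\theta$ we have $\EE|X|I\{|X|\le x\}\le Cx^{1-\theta'}$. By Markov's inequality, with probability at least $1/4$,
\[
|S_n|\le4Cnx^{1-\theta'}=n^{1+(1-\theta')/\rho'+o(1)}.
\]
For $\theta'$ near $\theta$ the exponent is less than $1/\theta$. So $\tilde\theta_n$ does not converge to $\theta$ in probability. ~$\Box$

\begin{remark}
Neither endpoint can be included. A recurrent walk has $\limsup_n\tilde\theta_n=\infty$ a.s. The Cauchy walk is recurrent with $\theta=\rho=1$, and Shepp (1964) provides recurrent walks with $\theta=\rho=0$.
\end{remark}

We close with two examples.

\begin{example}
Let $0<\theta<2$ and $\theta<\rho<\infty$. As in Remark 2.2 of Chang et al. (2017), let $\PP(|X|=d_n)=cd_n^{-\theta}$, where $d_n=2^{(\rho/\theta)^n}$. On $[d_n,d_{n+1})$, the functions $V$ and $G$ are comparable to $d_n^{2-\theta}$ and $d_n^{-\rho}$. If $\theta+\rho<2$, the series in Theorem 2.3 (i) is at most $C\sum_nd_n^{(\theta+\rho)/2-1}\ln d_{n+1}<\infty$. So the walk is transient, whatever the joint law of $|X|$ and the sign of $X$. If $\theta+\rho\ge2$, the terms of \eqref{shepp} with $2^j$ near $d_n^{1+(\rho-\theta)/2}$ are bounded away from zero, and the symmetric walk is recurrent.
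\end{example}

\begin{example}
Let $Y_i=\pm y_i$ with independent fair signs, where $ci^\alpha\le y_i\le Ci^\alpha$ and $\alpha>0$. Then $\kappa(x)\ge c\min\{x^{1/\alpha},n^{2\alpha+1}/x^2\}$ for $x\ge C$. Hence the product of the numbers $1+e^{-c\kappa(2^m)}$ over $1\le2^m\le n^{\alpha+1/2}$ is bounded, and Theorem 2.1 gives
\[
Q(Y_1+\dots+Y_n;1)=O(n^{-\alpha-1/2}).
\]
By Chebyshev's inequality this is the exact order. Theorem 7 of Bhattacharya, Crane and Johnston (2025) gives this bound with an extra factor $n^\epsilon$.
\end{example}

\vskip 0.5cm

{\bf References}

\begin{enumerate}

\item B\"aumler, J.: Recurrence and transience of symmetric random walks with long-range jumps. arXiv:2209.09901 (2023)

\item Bhattacharya, S., Crane, E., Johnston, T.: Recurrence, transience and anti-concentration of Rademacher random walks. arXiv:2510.24568 (2025)

\item Chang, S., Li, D., Qi, Y., Rosalsky, A.: A simple point estimator of the power of moments. arXiv preprint (2017)

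\item Chung, K.L., Fuchs, W.H.J.: On the distribution of values of sums of random variables. {\em Mem. Amer. Math. Soc.} {\bf 6} (1951)

\item Deshouillers, J.-M., Freiman, G.A., Yudin, A.A.: On bounds for the concentration function. 1. {\em Ast\'erisque} {\bf 258}, 425-436 (1999)

\item Deshouillers, J.-M., Sutanto: On the rate of decay of the concentration function of the sum of independent random variables. {\em Ramanujan J.} {\bf 9}, 241-250 (2005)

\item Esseen, C.G.: On the concentration function of a sum of independent random variables. {\em Z. Wahrsch. Verw. Gebiete} {\bf 9}, 290-308 (1968)

\item Grey, D.R.: Persistent random walks may have arbitrarily large tails. {\em Adv. Appl. Probab.} {\bf 21}, 229-230 (1989)

\item Hal\'asz, G.: Estimates for the concentration function of combinatorial number theory and probability. {\em Period. Math. Hungar.} {\bf 8}, 197-211 (1977)

\item Sandri\'c, N.: A transience condition for a class of one-dimensional symmetric L\'evy processes. {\em Electron. Commun. Probab.} {\bf 18}, no. 71, 1-13 (2013)

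\item Shepp, L.A.: Symmetric random walk. {\em Trans. Amer. Math. Soc.} {\bf 104}, 144-153 (1962)

\item Shepp, L.A.: Recurrent random walks with arbitrarily large steps. {\em Bull. Amer. Math. Soc.} {\bf 70}, 540-542 (1964)

\end{enumerate}

\end{document}
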